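# A Short Proof of Provable Invariance with Domain-Adaptive Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the invariance theorem of Wang, Cheng, Sapiro and Qiu, which bounds the distance between source and target features of convolutional networks whose filters differ by small spatial transforms. The original proof carries each transform through the intervening nonlinear layers to cancel it against a partner. We show that no cancellation is needed. One change of variables bounds the effect of deforming a single filter, and the triangle inequality adds these effects over the layers. This proves the whole theorem, including the rigid case, with smaller constants. Two examples show that the leading constant is optimal for small rotations, and that the support convention of the original theorem cannot simply be removed.

## 1 Introduction

Features learned on one visual domain often transfer poorly to another. Wang, Cheng, Sapiro and Qiu [1] address this by expanding convolutional filters over dictionary atoms, with separate atoms for each domain and one common set of coefficients. Their main theorem concerns source and target images produced from one representation $h$ by two $L$-layer generative networks, whose filters differ by spatial transforms of size $\varepsilon$. If the same transforms are applied to the atoms of an $L$-layer feature network in mirror order, then the two domains have the same features up to an explicit $O(\varepsilon)$ error.

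The proof in [1], which is the only one we know of, follows this mirror structure. One lemma moves a transform from a filter to the next filter across a nonlinearity. A second lemma moves it across any number of layers, using nested integrals. An induction then removes the transforms in pairs, working outward from the image, and a further induction controls the norm and total variation of the activations.

In this paper, we treat the generator and the feature network as a single network of depth $2L$, and compare source and target one layer at a time. The only integral to estimate is a linear convolution with one filter.

Our contributions are the following:

- We prove Theorem 1 of [1] from a single-filter estimate and a telescoping sum, with no commutation lemma and no pairing of layers.
- We lower its constants from $4$ and $8$ to $2/(1-\varepsilon)$ and $4+2\varepsilon$.
- We show that the bound comes from stability under small filter deformations, and does not depend on the transforms being matched.

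## 2 Networks with Domain-Adaptive Filters

We use the continuous, single-channel model in which the theorem is proved in [1].

### 2.1 Layers and Filter Transforms

Signals and filters are functions on $\mathbb R^2$, with $\|x\|_1=\int_{\mathbb R^2}|x|$, and $B$ is the unit disk. A layer is a map $x\mapsto\sigma(x*w+b)$ with a constant bias $b$. A differentiable field $\tau:\mathbb R^2\to\mathbb R^2$ acts on filters by
$$
D_\tau w(u)=w(u-\tau(u)),
$$
and $|\nabla\tau|_\infty$ denotes the supremum of the operator norm of $\nabla\tau$.

If $w=\sum_i\alpha_i\psi_i$, then $D_\tau w=\sum_i\alpha_iD_\tau\psi_i$. Thus $D_\tau$ is implemented by *atom branching*: the atoms change and the coefficients stay fixed.

### 2.2 Source and Target Networks

In [1], the generative layers are indexed by $-L,\dots,-1$ and the feature layers by $1,\dots,L$. We renumber them, in this order, as $k=1,\dots,2L$, and mark target quantities with a tilde. Given $h$ with $h,\nabla h\in L^1$, set $x_0=\tilde x_0=h$ and
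$$
x_k=\sigma_k(x_{k-1}*w_k+b_k),\qquad
\tilde x_k=\sigma_k(\tilde x_{k-1}*\tilde w_k+\tilde b_k).
$$
The images are $X_s=x_L$ and $X_t=\tilde x_L$. The features are $F_s=x_{2L}$ and $F_t=\tilde x_{2L}$.

When $h=0$, each $x_k$ is a constant $c_k$, called the *baseline*. We say that target layer $k$ *preserves the baseline* if
$$
\tilde b_k+c_{k-1}\int\tilde w_k=b_k+c_{k-1}\int w_k. \tag{1}
$$
This is the rule by which [1] adjusts the generative biases. It is written there with the baseline of the target network, which equals $c_{k-1}$ by induction.

## 3 Provable Invariance by Layerwise Comparison

This section states the theorem and explains why it holds. The complete proof is in Appendix A.

**Assumptions.** The hypotheses of [1] are as follows.

- **(A1)** Each $\sigma_k$ is $1$-Lipschitz.
- **(A2)** For $l=1,\dots,L$, the two layers $k=L+1-l$ and $k=L+l$ have $\tilde w_k=D_{\tau_l}w_k$, where $\tau_l$ is odd and $|\nabla\tau_l|_\infty\le\varepsilon<\frac15$. The biases satisfy (1) for $k\le L$, and $\tilde b_k=b_k$ for $k>L$.
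- **(A3)** All filters satisfy $\|w_k\|_1\le1$ and $\|\tilde w_k\|_1\le1$. For $k=L+1-l$ and $k=L+l$, the filter $w_k$ is supported on $r_kB$, where $r_k=2^{j_l}$.

In addition, [1, Appendix D] has the standing convention that activations are smooth and supported on an image domain such as $[-1,1]^2$. We keep only this consequence of it:

- **(A0)** The inputs $x_L,\dots,x_{2L-1}$ of the source feature layers are integrable.

**Theorem 1.** *Assume (A0)–(A3), and let $S=\sum_{l=1}^L2^{j_l}$. Then*
$$
\|F_s-F_t\|_1\le\frac{2\varepsilon}{1-\varepsilon}\,S\,\|\nabla h\|_1+(4+2\varepsilon)\,\varepsilon L\,\|h\|_1. \tag{2}
$$
*In particular, the bound of [1, Theorem 1] holds:*
$$
\|F_s-F_t\|_1\le4\varepsilon\big\{S\,\|\nabla h\|_1+2L\,\|h\|_1\big\}.
$$
*If every $I-\tau_l$ is a rigid motion, then the term in $\|h\|_1$ vanishes from both bounds, and (A0) is not needed.*

**Why the bound holds.** The source network is non-expansive and commutes with translations. Its activations are therefore no more sensitive to a shift than $h$ is. Deforming a filter of radius $r$ moves its mass by at most $\varepsilon r/(1-\varepsilon)$ and reweights it by a Jacobian within $2\varepsilon+\varepsilon^2$ of $1$. Summing these two effects over the $2L$ layers gives the two terms of (2).

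**What the proof uses.** Oddness enters only through $\tau_l(0)=0$, and (2) holds for every $\varepsilon<1$. The $2L$ layers may be deformed by unrelated fields. Assumption (A0) can also be dropped if the feature biases are adjusted by (1), as the generative ones are.

Stopping the sum at layer $L$ bounds $\|X_s-X_t\|_1$ by half the right side of (2). By non-expansiveness, the *unadapted* source feature network, applied to both images, obeys this halved bound too. The theorem therefore does not by itself show that adapting the atoms reduces the error. This does not affect the experiments of [1], where the atoms are learned.

## 4 Examples

The proof of Theorem 1 does not rely on this section. In both examples, $h\ge0$ is smooth, compactly supported and nonzero.

**The leading constant for rotations.** Take $\sigma_k$ to be the identity and all biases to be zero. Let every $I-\tau_l$ be the rotation $R$ by a small angle $\theta>0$, so that $\varepsilon=2\sin(\theta/2)$. Let $w_k$ be a nonnegative bump of unit mass in $r_kB$, and let it concentrate at $r_ke_1$, where $e_1,e_2$ is the standard basis.

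In the limit, $F_s$ and $F_t$ converge in $L^1$ to the translates of $h$ by $2Se_1$ and $2SR^{-1}e_1$. Since $R^{-1}e_1-e_1=-\varepsilon e_2+O(\varepsilon^2)$, their distance is
$$
(2+o(1))\,\varepsilon S\,\|\partial_2h\|_1\qquad(\varepsilon\to0).
$$
Stretching $h$ along $e_1$ brings $\|\partial_2h\|_1/\|\nabla h\|_1$ arbitrarily close to $1$. Hence the leading constant $2$ in the rigid case cannot be lowered.

**The role of the support convention.** Take $L=1$, ReLU activations, and $w_1=w_2=w$, a nonnegative bump of unit mass. Let $\tau_1(u)=-\varepsilon u$, so that $\tilde w=D_{\tau_1}w$ has mass $m=(1+\varepsilon)^{-2}<1$. With $b_1=\tilde b_1=M>0$ and $b_2=\tilde b_2=-M$, assumptions (A1)–(A3) hold, but $X_s=h*w+M$ violates (A0). We have
$$
F_s=h*w*w,\qquad F_t=\max\{h*\tilde w*\tilde w-(1-m)M,\;0\}.
$$
For $M\ge\|h\|_\infty/(1-m)$ we get $F_t=0$, so the error equals $\|h\|_1$ however small $\varepsilon$ is. Thus, with shared feature biases, neither (2) nor the original bound survives deleting the convention.

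## 5 Related Work

The closest work is [1], to which the model and the theorem are due. Its Lemma 1 already uses a change of variables and separates a displacement error from a Jacobian error, for two filters with a nonlinearity between them. Our Lemma 1 applies that device to one convolution. Our estimate (4) plays the role of its Claim 3. Non-expansiveness of layers and centering at the baseline appear earlier in DCFNet [2, Proposition 3.1].

Telescoping over layers is a standard way to bound the effect of weight perturbations, and we split the error as Neyshabur, Bhojanapalli and Srebro do [3, Lemma 2]. Their bound is in terms of the operator norms of the perturbations. These need not be small here, since a narrow filter can be disjoint from its deformation, so we use the regularity of the activations instead.

Stability under deformations of the *input* was studied by Mallat [4] for scattering networks. Wiatowski and Bölcskei [5] derive it by combining non-expansiveness of the network with regularity of the signal; see also [6]. Our argument applies the same principle to deformations of the filters. What we add to these known tools is the observation that they suffice for the theorem of [1].

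## 6 Conclusion

We proved the invariance theorem for domain-adaptive atoms by comparing two networks layer by layer. The argument removes the commutation and pairing steps and improves the constants. It also shows that a guarantee of improvement over an unadapted network would need a different kind of estimate.

## Appendix A. From a Single Filter to the Whole Network

Write $T_ax=x(\cdot-a)$. We use three textbook facts:

- Young's inequality, $\|x*w\|_1\le\|x\|_1\|w\|_1$.
- The bound $\|T_ah-h\|_1\le|a|\,\|\nabla h\|_1$, obtained by integrating $\nabla h$ along a segment.
- The formula $\int f=\int(f\circ\rho)\,|\det\nabla\rho|$, for integrable $f$ and a differentiable bijection $\rho$ of $\mathbb R^2$ [7, Theorem 7.26].

**Lemma 1.** *Let $\tau(0)=0$ and $|\nabla\tau|_\infty\le\varepsilon<1$, and let $w\in L^1$ be supported on $rB$. If $x\in L^1$ satisfies $\|T_ax-x\|_1\le G|a|$ for all $a$, then*
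$$
\|x*(D_\tau w-w)\|_1\le\|D_\tau w\|_1\Big(\frac{\varepsilon r}{1-\varepsilon}\,G+\delta\,\|x\|_1\Big), \tag{3}
$$
*where $\delta=2\varepsilon+\varepsilon^2$ in general, and $\delta=0$ if $I-\tau$ is a rigid motion.*

*Proof.* Since $\tau$ is a contraction, $\rho=I-\tau$ is a bijection. The singular values of $\nabla\rho$ lie in $[1-\varepsilon,1+\varepsilon]$, and equal $1$ in the rigid case. Hence $J=|\det\nabla\rho|$ satisfies $|1-J|\le\delta$.

Substituting $v=\rho(z)$ in $x*w=\int w(v)\,T_vx\,dv$ gives
$$
x*(D_\tau w-w)=\int D_\tau w(z)\Big[\big(T_zx-T_{\rho(z)}x\big)+\big(1-J(z)\big)\,T_{\rho(z)}x\Big]dz.
$$
The bracket has $1$-norm at most $G|\tau(z)|+\delta\|x\|_1$. Wherever $D_\tau w(z)\ne0$ we have $|\rho(z)|\le r$, so
$$
|\tau(z)|\le\varepsilon|z|\le\varepsilon\big(r+|\tau(z)|\big),
$$
that is, $|\tau(z)|\le\varepsilon r/(1-\varepsilon)$. Taking the norm inside the integral proves (3). ∎

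*Proof of Theorem 1.* By (A1), (A3) and Young's inequality, no layer increases $1$-norm distances, and so neither does the map $h\mapsto x_k$. This map sends $0$ to $c_k$ and $T_ah$ to $T_ax_k$. Therefore
$$
\|x_k-c_k\|_1\le\|h\|_1,\qquad
\|T_ax_k-x_k\|_1\le\|T_ah-h\|_1\le|a|\,\|\nabla h\|_1. \tag{4}
$$

Identity (1) holds in every layer. For $k\le L$ it is assumed. For $k>L$ we have $\tilde b_k=b_k$, and (A0) and (4) make the constant $c_{k-1}$ integrable, hence zero. In the rigid case $\int\tilde w_k=\int w_k$, so (1) holds without (A0).

By (1), the arguments of $\sigma_k$ in the target and source networks differ by
$$
(\tilde x_{k-1}-x_{k-1})*\tilde w_k+(x_{k-1}-c_{k-1})*(\tilde w_k-w_k).
$$
Bound the first term by Young's inequality. Bound the second by Lemma 1, which applies with $G=\|\nabla h\|_1$ by (4), because odd fields vanish at $0$. Since $\sigma_k$ is $1$-Lipschitz and $\|\tilde w_k\|_1\le1$,
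$$
\|\tilde x_k-x_k\|_1\le\|\tilde x_{k-1}-x_{k-1}\|_1+\frac{\varepsilon r_k}{1-\varepsilon}\,\|\nabla h\|_1+\delta\,\|h\|_1.
$$
Sum over $k=1,\dots,2L$, using $\tilde x_0=x_0$ and $\sum_kr_k=2S$. This gives (2), with no term in $\|h\|_1$ in the rigid case. The bound of [1] follows because $2/(1-\varepsilon)\le4$ and $4+2\varepsilon\le8$. ∎
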